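\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cat}[1]{\mathcal{#1}}
\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\FinSet}{\mathbf{FinSet}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\CSPQ}{\mathrm{CSP}_{\mathcal{Q}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
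\newcommand{\bd}{\mathbf{d}}

\title{A Dichotomy Theorem for Quantaloidal Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantaloidal constraint satisfaction problem of Fujii, Iwamasa and Kimura asks for the optimal value of a system of weighted constraints with values in a quantale $\cat{Q}$. They classified its complexity for the totally ordered quantale of extended real numbers. We extend the classification to quantales which need not be totally ordered, distributive or commutative. For a finite language on a finite domain, a single inequality separates tractability from NP-hardness: the unit of $\cat{Q}$ has to lie below the join of the degrees to which the Siggers operations are polymorphisms. This holds for every quantale if tractability means tractability for each fixed finite set of weights. When the weights are part of the input, it holds for every quantale of finite breadth with polynomial-time operations, and for some of infinite breadth, such as the ideals of $\mathbb{Z}$. The domain may also be a finite copresheaf. Assuming $\mathrm{P}\neq\mathrm{NP}$, we show that polynomial-time operations alone do not guarantee a dichotomy.
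\end{abstract}

\section{Introduction}

\subsection{Background}
In the \emph{constraint satisfaction problem} (CSP) one is given a finite set $V$ of variables and a list of constraints $(\bx,\rho)$, where $\bx\in V^k$ and $\rho$ is a $k$-ary relation on a finite domain $D$. The question is whether some $s\colon V\to D$ has $s(\bx)\in\rho$ for every constraint. Suppose that the relations come from a fixed finite set $\cat{D}$, the \emph{constraint language}. By the dichotomy theorem of Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20}, the problem is then in P if the relations of $\cat{D}$ are preserved by a \emph{Siggers operation}, that is, by some $f\colon D^4\to D$ satisfying
\begin{equation}\label{eqn:Siggers}
f(y,x,y,z)=f(x,y,z,x)\qquad\text{for all }x,y,z\in D,
\end{equation}
and it is NP-complete otherwise.

Fujii, Iwamasa and Kimura~\cite{FIK21} generalised the CSP to the quantaloids $\cat{QA}$ built from a quantale $\cat{Q}=(Q,\leq,e,\otimes)$ and a category $\cat{A}$. Take $\cat{A}=\FinSet$ for the moment. A relation is now a function $\rho\colon D^k\to Q$, each constraint carries a \emph{weight} $\gamma\in Q$, and the task is to compute
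\[
\Opt(I)=\bigvee_{s\colon V\to D}\ \bigwedge_{(\bx,\gamma,\rho)}\rho(s(\bx))\swarrow\gamma,
\]
where $(-)\swarrow\gamma$ is right adjoint to $(-)\otimes\gamma$. They also attached to every operation $f\colon D^n\to D$ an element $\Pol(\cat{D})_n(f)$ of $Q$, which measures how well $f$ preserves $\cat{D}$.

Their complexity classification concerns one quantale, the extended real line $\Rbar$. Here the problem is a minimax problem, the \emph{tropical valued CSP} (TVCSP). They proved that it is in P if
\begin{equation}\label{eqn:old}
e\leq \Pol(\cat{D})_4(f)\quad\text{for some Siggers operation }f,
\end{equation}
and NP-hard otherwise~\cite[Theorem~5.4]{FIK21}. The proof shows that the TVCSP is equivalent to the CSP of the sublevel sets of $\cat{D}$. It depends on the order being total, so that the join $\Opt(I)$ is attained by a single assignment.

\subsection{Our results}
Once the order is partial, both the criterion \eqref{eqn:old} and the equivalence behind it break down. Already over a quantale with five elements there is a language for which $\Opt(I)$ is computable in polynomial time, although its level sets express 3-SAT (Example~\ref{ex:two-halves}). We show that the correct criterion is
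\begin{equation}\label{eqn:new}
e\ \leq\ \Sig(\cat{D}):=\bigvee_{f\text{ Siggers}}\Pol(\cat{D})_4(f).
\end{equation}
Thus several Siggers operations may together account for tractability when none of them does so alone. Our main result, Theorem~\ref{thm:main}, says the following for every finite language $\cat{D}$ on a finite domain.
\begin{enumerate}
\item Let $\cat{Q}$ be an arbitrary quantale. If \eqref{eqn:new} holds, then the problem is in P for every fixed finite set of weights. If it fails, then the problem is NP-hard for an explicit finite set of weights.
\item Let the weights be part of the input, and let $\cat{Q}$ be given by a \emph{tame presentation} (Definition~\ref{def:tame}). Then the problem is in P if \eqref{eqn:new} holds, and NP-hard otherwise.
\end{enumerate}
The second clause covers every quantale of finite breadth with polynomial-time operations. These include all finite quantales, $\Rbar$ and its matrix quantales with rational inputs, and the quantales of subspaces of finite-dimensional $\mathbb{Q}$-algebras. It also covers the ideals of $\mathbb{Z}$ and Pareto fronts in a fixed dimension. For $\Rbar$ it specialises to the theorem of~\cite{FIK21}. Both clauses are proved for every category $\cat{A}$ of functors from a finite category to $\FinSet$, so that variables and domains may be, for instance, directed multigraphs.

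Two further results complement the theorem. We obtain a dichotomy for each individual finite set of weights, over any quantale (Corollary~\ref{cor:finite}). We also show that tameness cannot simply be deleted from the second clause: if $\mathrm{P}\neq\mathrm{NP}$, then some commutative quantale with polynomial-time operations gives a problem which is neither in P nor NP-hard (Theorem~\ref{thm:limits}).

The algorithm tests a polynomial number of thresholds $\tau\in Q$. Each test is an ordinary CSP, and some of these CSPs may be NP-hard even under \eqref{eqn:new}. The algorithm skips those. The main point of the proof is that, under \eqref{eqn:new}, skipping them never changes the join.

\paragraph{Related work.}
The closest earlier result is that of~\cite{FIK21}, from which we take the problem and the notion of $\cat{Q}$-valued polymorphism. Passing to level sets is a standard method for fuzzy CSPs over chains~\cite{MRS06}. Hor\v{c}\'{\i}k, Moraschini and Vidal~\cite{HMV17} derive from the CSP dichotomy a dichotomy for constraints valued in locally finite, integral, totally ordered monoids. Their instances may combine constraints by the monoid operation as well as by meets. Neither that setting nor the additive valued CSP~\cite{KKR17} is contained in ours. Partially ordered degrees of satisfaction appear in semiring-based CSPs~\cite{BMR97}, where idempotent combination forces a distributive lattice, and in Wilson's logic of soft constraints~\cite{Wil06}. Those works concern propagation and deduction rather than the classification of languages. Hadek, Jakl and Opr\v{s}al~\cite{HJO26} extend the two-valued dichotomy to finite copresheaves, and our choice of base categories follows theirs.

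The hardness proof adds to an instance a disjoint copy of a homomorphically maximal template. This device is familiar from work on finite unions of CSPs and the logic MMSNP; see \cite{FV98,BCF12,BCLW13}. Homomorphisms from a power of one structure to another, which we use to compare thresholds, are the polymorphisms of promise CSPs~\cite{BBKO21}. The intermediate problem comes from Ladner's delayed diagonalisation~\cite{Lad75}. The Bulatov--Zhuk theorem is used as a black box.

\paragraph{Outline.}
Section~\ref{sec:quantales} treats quantales and their machine representations. Section~\ref{sec:QCSP} defines the computational problems. In Section~\ref{sec:cuts} we study the structures obtained by cutting a language at a threshold. Section~\ref{sec:dichotomy} proves the dichotomy theorem and examines its hypotheses.

\section{Quantales}\label{sec:quantales}
A \defemph{quantale} $\cat{Q}=(Q,\leq,e,\otimes)$ is a complete lattice with a monoid structure whose multiplication distributes over arbitrary joins on both sides; see~\cite{Ros90}. We write $\bot$ and $\top$ for its least and greatest elements. The \defemph{right extension} $\theta\swarrow\gamma$ is determined by
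\begin{equation}\label{eqn:adj}
\alpha\leq\theta\swarrow\gamma\iff\alpha\otimes\gamma\leq\theta .
\end{equation}
To use infinitely many elements of $Q$ in inputs, we need names for them.

\begin{definition}
A \defemph{presentation} of $\cat{Q}$ is a subset $Q_0\subseteq Q$, containing $\bot,\top,e$ and closed under the binary operations $\wedge,\vee,\swarrow$, together with a surjection onto $Q_0$ from a set of strings, called \defemph{names}. We require that names can be recognised, that $\leq$ can be decided on names, and that $\wedge,\vee,\swarrow$ can be computed on names, all in polynomial time.
\end{definition}

\begin{definition}\label{def:tame}
Let $\Lambda$ be a finite subset of $Q$. A finite set $T\subseteq Q$ is a \defemph{test set} for $\Lambda$ if the meet of every subset of $\Lambda$ is the join of a subset of $T$. (Empty subsets are allowed.) A presentation is \defemph{tame} if, given a finite set $\Lambda\subseteq Q_0$ as a list of names, one can compute in polynomial time both $\bigvee\Lambda$ and a test set $T\subseteq Q_0$ for $\Lambda$.
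\end{definition}

The set of all meets of subsets of $\Lambda$ is always a test set, but it may be exponentially large. A classical lattice invariant prevents this. We say that $\cat{Q}$ has \defemph{breadth} at most $b\geq1$ if in every family of $b+1$ elements, some member lies above the meet of the others.

\begin{proposition}\label{prop:breadth}
Every presentation of a quantale of finite breadth is tame.
\end{proposition}
\begin{proof}
Let the breadth be at most $b$. By discarding redundant members one at a time, we see that the meet of any subset of $\Lambda$ is the meet of at most $b$ elements of $\Lambda$. Such meets therefore form a test set. There are at most $(|\Lambda|+1)^b$ of them, and each takes a bounded number of operations to compute.

For joins we recall why breadth is self-dual. Given $x_0,\dots,x_b$, put $y_i=\bigvee_{j\neq i}x_j$. For some $i$ we have $\bigwedge_{j\neq i}y_j\leq y_i$. Since $x_i\leq y_j$ for all $j\neq i$, it follows that $x_i\leq y_i$. So we may scan $\Lambda$ while retaining at most $b$ of its elements: whenever we hold $b+1$, we discard one which lies below the join of the others. The join of the elements retained at the end is $\bigvee\Lambda$. Every name computed is obtained from input names by a bounded number of operations, so the time is polynomial.
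\end{proof}

\begin{example}\label{ex:finite-breadth}
A product of $d$ chains has breadth at most $d$, and so does a lattice whose chains have at most $d+1$ elements. Hence the following have tame presentations.
\begin{enumerate}
\item Every finite quantale.
\item The quantale $\Rbar=(\mathbb{R}\cup\{\pm\infty\},\geq,0,+)$, in which $\bot=\infty$ is absorbing and $\swarrow$ extends subtraction, with $Q_0=\mathbb{Q}\cup\{\pm\infty\}$. The same goes for its finite powers.
\item The $d\times d$ matrices over $\Rbar$, for fixed $d$, with the entrywise order and the min-plus product. Here $(\theta\swarrow\gamma)_{ij}=\bigwedge_k\theta_{ik}\swarrow\gamma_{jk}$, and $Q_0$ consists of the matrices with entries in $\mathbb{Q}\cup\{\pm\infty\}$. This quantale is not commutative for $d\geq2$.
\item The linear subspaces of a fixed finite-dimensional associative unital algebra over $\mathbb{Q}$ or a finite field, named by bases. The product $\alpha\otimes\gamma$ is the span of the products of elements, $e$ is the span of $1$, and $\theta\swarrow\gamma=\{a\mid a\gamma\subseteq\theta\}$ is found by linear algebra. The lattice is not distributive in dimension at least two.
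\end{enumerate}
\end{example}

The next two examples do not rely on finite breadth.

\begin{example}\label{ex:ideals}
The ideals $(n)$ of $\mathbb{Z}$ form a quantale under inclusion and multiplication, with $e=\top=(1)$. Name $(n)$ by $n\geq 0$ in binary. Joins are greatest common divisors, meets are least common multiples, and $(m)\swarrow(n)=(m/\gcd(m,n))$, except that $(0)\swarrow(0)=(1)$. The primes show that the breadth is infinite.

Nevertheless the presentation is tame. In forming a test set we may ignore $(0)$, which is the empty join. Given positive integers, factor refinement~\cite{BDS93} finds in polynomial time pairwise coprime $q_1,\dots,q_r>1$ such that each given integer is a product of powers of the $q_i$. Let $L=\prod_i q_i^{n_i}$ be the least common multiple of the given integers. The least common multiple of any subset of them has the form $\prod_iq_i^{m_i}$ with $m_i\leq n_i$, and for $r\geq1$ this equals $\gcd_i(L/q_i^{n_i-m_i})$. So $(1)$ and the ideals $(L/q_i^j)$ with $0\leq j\leq n_i$ form a test set.
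\end{example}

\begin{example}\label{ex:Pareto}
Fix $d\geq 1$. The upward closed subsets of $\mathbb{N}^d$ form a quantale under inclusion and Minkowski addition. Each is generated by finitely many points, and we use lists of generators as names. Joins are unions. Given a list of such sets, let $G_i$ consist of $0$ and the $i$-th coordinates of all the generators. The minimal points of any intersection of the sets lie in the grid $G_1\times\dots\times G_d$, which has polynomial size. Hence intersections of lists can be computed in polynomial time, and the sets generated by single grid points form a test set. Finally, $\theta\swarrow\gamma$ is the intersection, over the generators $g$ of $\gamma$, of the sets generated by the points $\max(t-g,0)$ with $t$ a generator of $\theta$. So this is a tame presentation. Over this quantale, the problem defined below includes computing the Pareto front of a minimax problem with $d$ objectives in $\mathbb{N}$.
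\end{example}

\section{The quantaloidal CSP}\label{sec:QCSP}
From now on $\cat{J}$ is a fixed finite category, and $\cat{A}$ is the category of \defemph{finite copresheaves}, that is, of functors $\cat{J}\to\FinSet$ and natural transformations. It has finite hom-sets, and it has finite products and finite colimits, computed pointwise. Objects and morphisms are given to algorithms as tables. The reader may take $\cat{A}=\FinSet$ throughout, reading a morphism $K\to D$ as a $K$-indexed tuple of elements of $D$.

We recall the definitions of~\cite[Section~4]{FIK21}. A \defemph{$\cat{Q}$-valued relation} on $D\in\cat{A}$ of \defemph{arity} $K_\rho\in\cat{A}$ is a function $\rho\colon\cat{A}(K_\rho,D)\to Q$; these functions are the morphisms of the quantaloid $\cat{QA}$. Let $\cat{D}$ be a finite set of such relations on $D$. An \defemph{instance} $I=(V,D,\cat{C})$ over $\cat{D}$ has an object $V\in\cat{A}$ and a finite set $\cat{C}$ of \defemph{constraints} $(\bx,\gamma,\rho)$, where $\rho\in\cat{D}$, $\bx\colon K_\rho\to V$, and $\gamma\in Q$ is the \defemph{weight}. We put
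\[
\Sol(I)(s)=\bigwedge_{(\bx,\gamma,\rho)\in\cat{C}}\rho(s\circ\bx)\swarrow\gamma
\qquad\text{and}\qquad
\Opt(I)=\bigvee_{s\in\cat{A}(V,D)}\Sol(I)(s).
\]
This is the second of the three formulations in~\cite{FIK21}. The first is the case where all weights are $e$. In the third, which is used for the TVCSP, a constraint pairs $\rho$ with a function $\sigma\colon\cat{A}(K_\rho,V)\to Q$, given by listing its values other than $\bot$. As $\theta\swarrow\bot=\top$, such a constraint amounts to the list of constraints $(\bx,\sigma(\bx),\rho)$.

\begin{definition}
For a finite set $W\subseteq Q$, let $\CSPQ(\cat{D},W)$ be the problem of computing $\Opt(I)$ for instances over $\cat{D}$ with weights in $W$. If $\cat{Q}$ has a presentation and $\cat{D}$ takes values in $Q_0$, let $\CSPQ(\cat{D})$ be the problem of computing a name of $\Opt(I)$ for instances over $\cat{D}$ whose weights are arbitrary elements of $Q_0$, given by names.
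\end{definition}

The first problem has finitely many possible weights and outputs, so it needs no presentation. We say that a problem is in P if it can be solved in polynomial time, and NP-hardness refers to polynomial-time Turing reductions.

The \defemph{degree} $\Pol(\cat{D})_n(f)$ of a morphism $f\colon D^n\to D$ is the greatest $\alpha\in Q$ such that
\begin{equation}\label{eqn:pol}
\alpha\otimes\bigwedge_{i=1}^n\rho(\pi_i\circ\chi)\ \leq\ \rho(f\circ\chi)
\qquad\text{for all }\rho\in\cat{D}\text{ and }\chi\colon K_\rho\to D^n .
\end{equation}
A pair $(f,\alpha)$ satisfying \eqref{eqn:pol} is a \defemph{$\cat{Q}$-valued polymorphism} of $\cat{D}$. Call $f\colon D^4\to D$ \defemph{Siggers} if each of its components satisfies \eqref{eqn:Siggers}. If $f$ is Siggers and $h\colon D\to D$ is any morphism, then $h\circ f$ and $f\circ h^4$ are Siggers. Our invariant is the following.

\begin{definition}
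The \defemph{Siggers degree} of $\cat{D}$ is
$\Sig(\cat{D})=\bigvee\{\,\Pol(\cat{D})_4(f)\mid f\colon D^4\to D\text{ is Siggers}\,\}$.
\end{definition}

We shall also need two-valued structures in $\cat{A}$. A \defemph{signature} is a finite family $(K_j)$ of objects. A \defemph{structure} $\bX$ is an object $X$ with relations $R_j^{\bX}\subseteq\cat{A}(K_j,X)$. A \defemph{homomorphism} $\bX\to\bB$ is a morphism $s$ between the underlying objects such that $s\circ\bx\in R_j^{\bB}$ whenever $\bx\in R_j^{\bX}$. We also write $\bX\to\bB$ for the assertion that one exists, and $\CSP(\bB)$ for the problem of deciding this for a given $\bX$.

The power $\bB^n$ has as its $j$-th relation the set of those $\chi$ with $\pi_i\circ\chi\in R_j^{\bB}$ for all $i$. A \defemph{polymorphism} of $\bB$ is a homomorphism $\bB^n\to\bB$. The sum $\bX+\mathbf{Y}$ is carried by the coproduct, and its relations are the unions of the images of those of the summands. Thus $\bX+\mathbf{Y}\to\bB$ if and only if $\bX\to\bB$ and $\mathbf{Y}\to\bB$.

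\begin{theorem}[\cite{Bul17,Zhu20}]\label{thm:BZ}
If a structure $\bB$ in $\cat{A}$ has a Siggers polymorphism, then $\CSP(\bB)$ is in P. If not, then $\CSP(\bB)$ is NP-hard.
\end{theorem}

For $\cat{A}=\FinSet$ this is the Bulatov--Zhuk theorem, with the criterion of \cite{Sig10,KMM14}; see also~\cite{BKW17}. A version for copresheaves is \cite[Theorem~1.3]{HJO26}. We include the routine reduction to $\FinSet$ in order to have exactly the above form.

\begin{proof}[Reduction to $\FinSet$]
Write $|X|$ for the disjoint union of the sets $X(c)$, $c\in\cat{J}$, and let $D$ be the underlying object of $\bB$. Relations with $|K_j|=\emptyset$ are preserved by all morphisms $D^4\to D$ and can be checked directly, so we discard them. If $|D|=\emptyset$, then the problem is trivial and the unique morphism $D^4\to D$ is a Siggers polymorphism. Otherwise, let $|\bB|$ be the ordinary structure on $|D|$ whose relations are the graphs of the maps $D(u)$, for all morphisms $u$ of $\cat{J}$ including identities, and the sets $R^{\bB}_j$, regarded as sets of $|K_j|$-indexed tuples. Each coordinate of each relation ranges over a specified set $D(c)$.

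A Siggers polymorphism of $|\bB|$ preserves each $D(c)$ and commutes with each $D(u)$, so it restricts to one of $\bB$. Conversely, a Siggers polymorphism of $\bB$ extends to one of $|\bB|$ if we send all quadruples not contained in a single $D(c)$ to one fixed element. The identity \eqref{eqn:Siggers} survives because both sides contain all three variables.

Clearly $\bX\to\bB$ if and only if $|\bX|\to|\bB|$. Conversely, take an instance of $\CSP(|\bB|)$ and delete its unconstrained variables. Each occurrence of a variable $y$ specifies an object $c_y$. If two occurrences disagree, we reject. Otherwise, form the coproduct of a representable functor $\cat{J}(c_y,-)$ for each variable $y$ and a copy of $K_j$ for each $R_j$-constraint. Write $y$ also for the identity in the summand of $y$. Let $X$ be the quotient by the congruence generated by the following identifications: $u\cdot y$ with $y'$, whenever $(y,y')$ is constrained to the graph of $D(u)$; and $k$ with $y_k$, for each element $k$ of the copy of $K_j$ belonging to a constraint with scope $(y_k)_{k\in|K_j|}$. Let $R_j^{\bX}$ consist of the maps from these copies to $X$. This takes polynomial time, and by the Yoneda lemma the homomorphisms $\bX\to\bB$ correspond to the solutions of the given instance.
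\end{proof}

\section{Optimal values via cut structures}\label{sec:cuts}
In this section we fix an arbitrary quantale $\cat{Q}$, a finite set $\cat{D}$ of $\cat{Q}$-valued relations on $D\in\cat{A}$, and a finite set $W\subseteq Q$. Consider the signature indexed by $\cat{D}\times W$ in which $(\rho,\gamma)$ has arity $K_\rho$. An instance $I=(V,D,\cat{C})$ with weights in $W$ is the same thing as a structure on $V$ in this signature, its $(\rho,\gamma)$-th relation being $\{\bx\mid(\bx,\gamma,\rho)\in\cat{C}\}$.

\begin{definition}
For $\alpha\in Q$, the \defemph{cut structure} $\bD_\alpha$ is the structure on $D$ whose $(\rho,\gamma)$-th relation is
\[
\{\,\bd\in\cat{A}(K_\rho,D)\mid\alpha\otimes\gamma\leq\rho(\bd)\,\}.
\]
\end{definition}

By \eqref{eqn:adj}, $\bD_\alpha$ is determined by which members of the finite set
\[
\Lambda_W=\{\,\rho(\bd)\swarrow\gamma\mid\rho\in\cat{D},\ \bd\in\cat{A}(K_\rho,D),\ \gamma\in W\,\}
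\]
lie above $\alpha$. In particular there are only finitely many cut structures. If $\alpha'\leq\alpha$, then the identity of $D$ is a homomorphism $\bD_\alpha\to\bD_{\alpha'}$. Again by \eqref{eqn:adj}, a morphism $s\colon V\to D$ is a homomorphism $I\to\bD_\alpha$ exactly when $\alpha\leq\Sol(I)(s)$. Therefore
\begin{equation}\label{eqn:opt}
\Opt(I)=\bigvee\{\,\alpha\in Q\mid I\to\bD_\alpha\,\}.
\end{equation}

So $\Opt(I)\nleq\beta$ holds if and only if $I$ maps to one of the structures $\bD_\alpha$ with $\alpha\nleq\beta$. This description of the upper bounds of $\Opt(I)$ needs no distributivity. Only the homomorphically maximal structures matter in it, which motivates the next definition.

\begin{definition}
Let $\beta\in Q$. An element $\alpha\nleq\beta$ is \defemph{$\beta$-critical} if, for every $\alpha'\nleq\beta$,
\[
\bD_\alpha\to\bD_{\alpha'}\quad\text{implies}\quad\bD_{\alpha'}\to\bD_\alpha .
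\]
\end{definition}

\begin{lemma}\label{lem:critical}
Let $T$ be a test set for $\Lambda_W$. If $\alpha\nleq\beta$, then there is a $\beta$-critical $\tau\in T$ with $\bD_\alpha\to\bD_\tau$.
\end{lemma}
\begin{proof}
The finite set $\{\bD_{\alpha'}\mid\alpha'\nleq\beta\}$ is preordered by $\to$. Choosing a maximal member above $\bD_\alpha$, we obtain a $\beta$-critical $\kappa$ with $\bD_\alpha\to\bD_\kappa$. Let $\mu$ be the meet of the members of $\Lambda_W$ lying above $\kappa$. Then $\kappa\leq\mu$, and the same members of $\Lambda_W$ lie above $\kappa$ and above $\mu$. Hence $\mu\nleq\beta$ and $\bD_\mu=\bD_\kappa$.

Since $\mu$ is a join of members of $T$, some $\tau\in T$ has $\tau\leq\mu$ and $\tau\nleq\beta$. Then $\bD_\alpha\to\bD_\kappa\to\bD_\tau$. If $\alpha'\nleq\beta$ and $\bD_\tau\to\bD_{\alpha'}$, then $\bD_\kappa\to\bD_{\alpha'}$, and so $\bD_{\alpha'}\to\bD_\kappa\to\bD_\tau$. Thus $\tau$ is $\beta$-critical.
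\end{proof}

We compare different cuts by means of Siggers morphisms. For $\alpha\in Q$, put
\[
\Sig_W(\alpha)=\bigvee\{\,\alpha'\in Q\mid\text{there is a Siggers homomorphism }\bD_\alpha^4\to\bD_{\alpha'}\,\}.
\]

\begin{proposition}\label{prop:hard}
Let $\alpha\in Q$ and $\beta=\Sig_W(\alpha)$. If $\alpha\nleq\beta$, then it is NP-hard to decide whether an instance $I$ of $\CSPQ(\cat{D},W)$ satisfies $\Opt(I)\leq\beta$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:critical}, there are a $\beta$-critical $\tau$ and a homomorphism $h\colon\bD_\alpha\to\bD_\tau$. If $\bD_\tau$ had a Siggers polymorphism $g$, then $g\circ h^4$ would be a Siggers homomorphism $\bD_\alpha^4\to\bD_\tau$, giving $\tau\leq\beta$. So it has none, and $\CSP(\bD_\tau)$ is NP-hard by Theorem~\ref{thm:BZ}.

Given a structure $\bX$, regard $\bX+\bD_\tau$ as an instance $I$. We claim that
\[
\bX\to\bD_\tau\iff\Opt(I)\nleq\beta .
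\]
If $\bX\to\bD_\tau$, then $I\to\bD_\tau$, so $\tau\leq\Opt(I)$ and $\Opt(I)\nleq\beta$. Conversely, if $\Opt(I)\nleq\beta$, then by \eqref{eqn:opt} there is $\alpha'\nleq\beta$ with $I\to\bD_{\alpha'}$. Both $\bX$ and $\bD_\tau$ then map to $\bD_{\alpha'}$. As $\tau$ is $\beta$-critical, $\bD_{\alpha'}\to\bD_\tau$, and hence $\bX\to\bD_\tau$.
\end{proof}

\begin{proposition}\label{prop:formula}
Suppose that $\alpha\leq\Sig_W(\alpha)$ for all $\alpha\in Q$, and let $T$ be a test set for $\Lambda_W$. Then every instance $I$ with weights in $W$ satisfies
\begin{equation}\label{eqn:formula}
\Opt(I)=\bigvee\{\,\tau\in T\mid\bD_\tau\text{ has a Siggers polymorphism and }I\to\bD_\tau\,\}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\beta$ be the right-hand side. By \eqref{eqn:opt}, $\beta\leq\Opt(I)$. Suppose that $\Opt(I)\nleq\beta$. By \eqref{eqn:opt} and Lemma~\ref{lem:critical}, there is a $\beta$-critical $\tau\in T$ with $I\to\bD_\tau$.

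From $\tau\leq\Sig_W(\tau)$ and $\tau\nleq\beta$ we get $\Sig_W(\tau)\nleq\beta$. Hence there are $\alpha'\nleq\beta$ and a Siggers homomorphism $f\colon\bD_\tau^4\to\bD_{\alpha'}$. Composing $f$ with the diagonal $\bD_\tau\to\bD_\tau^4$ shows that $\bD_\tau\to\bD_{\alpha'}$. By criticality there is a homomorphism $h\colon\bD_{\alpha'}\to\bD_\tau$, and $h\circ f$ is a Siggers polymorphism of $\bD_\tau$. So $\tau$ occurs in the join defining $\beta$, which contradicts $\tau\nleq\beta$.
\end{proof}

\begin{corollary}\label{cor:finite}
Let $\cat{Q}$ be any quantale, $\cat{D}$ a finite set of $\cat{Q}$-valued relations on $D\in\cat{A}$, and $W\subseteq Q$ a finite set. Then $\CSPQ(\cat{D},W)$ is in P if $\alpha\leq\Sig_W(\alpha)$ for all $\alpha\in Q$, and is NP-hard otherwise.
\end{corollary}
\begin{proof}
Hardness is Proposition~\ref{prop:hard}. For tractability, fix a test set $T$ for $\Lambda_W$. By \eqref{eqn:formula} it suffices to solve at most $|T|$ fixed CSPs, each in P by Theorem~\ref{thm:BZ}, and to look up the resulting join in a finite table.
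\end{proof}

\section{The complexity of quantaloidal CSPs}\label{sec:dichotomy}

\subsection{The dichotomy theorem}
The conditions of Corollary~\ref{cor:finite}, taken over all $W$ and all $\alpha$, collapse to one inequality. Define the finite set of weights
\[
W_{\cat{D}}=\Big\{\,\bigwedge_{i=1}^4\rho(\pi_i\circ\chi)\ \Big|\ \rho\in\cat{D},\ \chi\colon K_\rho\to D^4\,\Big\}.
\]

\begin{lemma}\label{lem:collapse}
\begin{enumerate}
\item For every finite $W\subseteq Q$ and every $\alpha\in Q$, we have $\Sig(\cat{D})\otimes\alpha\leq\Sig_W(\alpha)$.
\item For $W=W_{\cat{D}}$, we have $\Sig_W(e)=\Sig(\cat{D})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For clause~1, let $f$ be Siggers and put $\delta=\Pol(\cat{D})_4(f)$. If $\chi$ belongs to the $(\rho,\gamma)$-th relation of $\bD_\alpha^4$, then $\alpha\otimes\gamma\leq\bigwedge_i\rho(\pi_i\circ\chi)$. By \eqref{eqn:pol},
\[
(\delta\otimes\alpha)\otimes\gamma\ \leq\ \delta\otimes\bigwedge_i\rho(\pi_i\circ\chi)\ \leq\ \rho(f\circ\chi).
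\]
Thus $f$ is a homomorphism $\bD_\alpha^4\to\bD_{\delta\otimes\alpha}$, and $\delta\otimes\alpha\leq\Sig_W(\alpha)$. Now take the join over $f$, using that $(-)\otimes\alpha$ preserves joins.

For clause~2, the inequality $\Sig(\cat{D})\leq\Sig_W(e)$ follows from clause~1. Conversely, let $f\colon\bD_e^4\to\bD_{\alpha'}$ be a Siggers homomorphism. Given $\rho\in\cat{D}$ and $\chi\colon K_\rho\to D^4$, put $\gamma=\bigwedge_i\rho(\pi_i\circ\chi)\in W_{\cat{D}}$. Then $\chi$ belongs to the $(\rho,\gamma)$-th relation of $\bD_e^4$, so $\alpha'\otimes\gamma\leq\rho(f\circ\chi)$. This is \eqref{eqn:pol} for the pair $(f,\alpha')$. Hence $\alpha'\leq\Pol(\cat{D})_4(f)\leq\Sig(\cat{D})$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\cat{Q}=(Q,\leq,e,\otimes)$ be a quantale, $D$ a finite set or more generally a finite copresheaf on a finite category, and $\cat{D}$ a finite set of $\cat{Q}$-valued relations on $D$.
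\begin{enumerate}
\item If $e\leq\Sig(\cat{D})$, then $\CSPQ(\cat{D},W)$ is in P for every finite $W\subseteq Q$. If $e\nleq\Sig(\cat{D})$, then $\CSPQ(\cat{D},W_{\cat{D}})$ is NP-hard, and it is already NP-hard to decide whether $\Opt(I)\leq\Sig(\cat{D})$ for its instances $I$.
\item Suppose that $\cat{Q}$ is given by a tame presentation and that $\cat{D}$ takes values in $Q_0$. (If $\cat{Q}$ has finite breadth, any presentation will do.) Then $\CSPQ(\cat{D})$ is in P if $e\leq\Sig(\cat{D})$, and is NP-hard otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that $e\nleq\Sig(\cat{D})$. By Lemma~\ref{lem:collapse}(2), Proposition~\ref{prop:hard} applies with $W=W_{\cat{D}}$, $\alpha=e$ and $\beta=\Sig(\cat{D})$. This gives the hardness in clause~1. In the situation of clause~2, the elements of $W_{\cat{D}}$ and the element $\Sig(\cat{D})$ are obtained from $\bot$, $\top$ and values of $\cat{D}$ by finitely many operations $\wedge,\vee,\swarrow$. They therefore have names, and $\CSPQ(\cat{D})$ is NP-hard as well.

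Now suppose that $e\leq\Sig(\cat{D})$. By Lemma~\ref{lem:collapse}(1),
\[
\alpha=e\otimes\alpha\leq\Sig(\cat{D})\otimes\alpha\leq\Sig_W(\alpha)
\]
for every finite $W$ and every $\alpha$. Corollary~\ref{cor:finite} completes the proof of clause~1. Moreover, \eqref{eqn:formula} is valid for every $W$, and for clause~2 we have to evaluate it in polynomial time when $W$ varies.

Let $\cat{R}$ be the set of all pairs $(K_\rho,R)$ with $\rho\in\cat{D}$ and $R\subseteq\cat{A}(K_\rho,D)$. It is finite and independent of the instance. For each subset $\Gamma\subseteq\cat{R}$ such that the structure $(D,\Gamma)$ has a Siggers polymorphism, fix a polynomial-time algorithm for its CSP, using Theorem~\ref{thm:BZ}. One polynomial bounds the running times of these finitely many algorithms.

Given an instance $I$, let $W$ be the set of its weights. Compute $\Lambda_W$, which has $O(|W|)$ elements, and then a test set $T$ for $\Lambda_W$. For each $\tau\in T$, compute $\bD_\tau$ by comparing $\tau$ with the elements $\rho(\bd)\swarrow\gamma$, and let $\Gamma_\tau\subseteq\cat{R}$ be the set of its relations. If $(D,\Gamma_\tau)$ has no Siggers polymorphism, skip $\tau$. Otherwise, after merging relation symbols with the same interpretation in $\bD_\tau$, the question whether $I\to\bD_\tau$ is an instance of the CSP of $(D,\Gamma_\tau)$, and we answer it with the algorithm fixed above. Finally, output the join of those $\tau$ for which the answer was positive. By \eqref{eqn:formula} this is $\Opt(I)$. By tameness, computing $T$ and the final join takes polynomial time, and hence so does the whole procedure. The remark on finite breadth is Proposition~\ref{prop:breadth}.
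\end{proof}

\begin{remark}
If $Q$ is a chain with at least two elements, then $e\neq\bot$, and $e$ lies below a finite join only if it lies below one of its terms. So \eqref{eqn:new} becomes \eqref{eqn:old}. For $\cat{Q}=\Rbar$ and $\cat{A}=\FinSet$, clause~2 is therefore exactly \cite[Theorem~5.4]{FIK21}. For the ideals of $\mathbb{Z}$, the criterion is a local--global principle: for every prime $p$ there must be a Siggers operation whose degree is not divisible by $p$, and the operation may depend on $p$.
\end{remark}

The next example shows that the join in \eqref{eqn:new} is needed.

\begin{example}\label{ex:two-halves}
Let $\cat{Q}$ be commutative, with elements $a_1,a_2$ such that
\[
a_i\otimes\top\leq a_i,\qquad e\nleq a_i\quad(i=1,2),\qquad e\leq a_1\vee a_2 .
\]
Take $D=\{0,1\}$. Let $\Gamma_1$ consist of the ternary relations defined by clauses with three literals of which at most one is positive, and $\Gamma_2$ of those with at most one negative literal. The Siggers operations $f_1=\min$ and $f_2=\max$ of arity four preserve $\Gamma_1$ and $\Gamma_2$ respectively. For $R\in\Gamma_i$, let $\rho_R$ take the value $\top$ on $R$ and $a_i$ elsewhere, and let $\cat{D}$ be the set of all $\rho_R$.

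The pair $(f_1,a_2)$ satisfies \eqref{eqn:pol}. Indeed, for $R\in\Gamma_2$ the left-hand side is at most $a_2$, which lies below all values of $\rho_R$. For $R\in\Gamma_1$, either all four tuples lie in $R$ and the right-hand side is $\top$, or the left-hand side is $a_2\otimes a_1\leq a_1$. Symmetrically, $(f_2,a_1)$ satisfies \eqref{eqn:pol}. So $e\leq a_1\vee a_2\leq\Sig(\cat{D})$, and $\cat{D}$ is on the tractable side of Theorem~\ref{thm:main}.

On the other hand $\{\bd\mid e\leq\rho_R(\bd)\}=R$, and $\Gamma_1\cup\Gamma_2$ is the language of 3-SAT. Its only polymorphisms are projections, so \eqref{eqn:old} fails. It is even NP-hard to decide whether a single assignment $s$ has $e\leq\Sol(I)(s)$.

The hypotheses are met by the ideals $(2)$ and $(3)$ of $\mathbb{Z}$. They are also met by the two coordinate axes in the five-element quantale of subspaces of the algebra $\mathbb{F}_2\times\mathbb{F}_2$. There $e$ is the diagonal, which is an atom. Thus a tractable language can have an NP-hard cut even at a join-irreducible threshold.
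\end{example}

\subsection{Quantaloidal CSPs without tameness}
The hardness half of Theorem~\ref{thm:main}(2) does not use tameness. We finish by showing that the other half, and the dichotomy itself, need some such hypothesis. Let $\cat{A}=\FinSet$ and $D=\{1,2,3\}$. Over any quantale, let $\cat{U}=\{\rho_1,\rho_2,\rho_3\}$ be the unary language given by $\rho_i(i)=\bot$ and $\rho_i(d)=\top$ for $d\neq i$. The Siggers operation $\max$ always returns one of its arguments, so $(\max,e)$ is a $\cat{Q}$-valued polymorphism of $\cat{U}$. In particular $e\leq\Sig(\cat{U})$.

\begin{theorem}\label{thm:limits}
There is a commutative quantale $\cat{Q}$ with a presentation such that $\CSPQ(\cat{U})$ is NP-hard. If $\mathrm{P}\neq\mathrm{NP}$, there is also one such that $\CSPQ(\cat{U})$ is neither in P nor NP-hard. In both cases $Q_0=Q$, $e=\top$, and $\otimes$ is computable in polynomial time.
\end{theorem}
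\begin{proof}
\emph{The quantales.} Let $N$ be a set of positive integers. Take the disjoint union of the subspace lattices of $\mathbb{F}_2^n$ for $n\in N$, with elements of different lattices incomparable, and adjoin a new least element $0$ and a new greatest element $1$. The result $M_N$ is a complete lattice. It has an order-reversing involution $\gamma\mapsto\gamma^*$, which exchanges $0$ and $1$ and sends a subspace to its orthogonal space for the standard bilinear form. Let $Q_N$ be $M_N$ with a further least element $\bot$ and a further greatest element $e$. Let $e$ be a unit and $\bot$ be absorbing, and for $\alpha,\gamma\in M_N$ put
\[
\alpha\otimes\gamma=\begin{cases}\bot&\text{if }\alpha\leq\gamma^*,\\ 0&\text{otherwise.}\end{cases}
\]
This is commutative, as $\alpha\leq\gamma^*$ is equivalent to $\gamma\leq\alpha^*$. It is associative, as every product of three elements of $M_N$ is $\bot$. The equivalence \eqref{eqn:adj} holds with $\theta\swarrow\bot=e$, $\theta\swarrow e=\theta$ and, for $\gamma\in M_N$,
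\[
\theta\swarrow\gamma=\begin{cases}e&\text{if }\gamma\leq\theta,\\ \gamma^*&\text{if }\theta=\bot,\\ 1&\text{otherwise.}\end{cases}
\]
Hence $\otimes$ preserves joins, and we obtain a quantale $\cat{Q}_N$. Name a subspace of $\mathbb{F}_2^n$ by the unique $n\times n$ matrix in reduced row echelon form whose rows span it. If membership of $n$ in $N$ is decidable in time polynomial in $n$, then Gaussian elimination shows that this is a presentation in which $\otimes$ also takes polynomial time.

Let $F_N$ map each instance over $\cat{U}$ with weights in $Q_N$ to the name of its optimal value, and every other string to an error symbol. If $N$ is finite, then so is $Q_N$, and $F_N$ is in P by Theorem~\ref{thm:main}.

\emph{If $N$ is cofinite, then $F_N$ is NP-hard.} Let $\varphi$ be a nonempty 3-CNF formula in the variables $z_1,\dots,z_m$, and let $n$ be the least element of $N$ exceeding $m$. To the literals $z_j$ and $\overline{z}_j$ associate the hyperplanes $\{z\mid z_j=z_n\}$ and $\{z\mid z_j=0\}$ of $\mathbb{F}_2^n$ respectively. Form an instance $I$ with one variable $v$ for each clause. If $H$ is the hyperplane of the $i$-th literal of that clause, include the constraint $(v,H^*,\rho_i)$. Its value $\rho_i(s(v))\swarrow H^*$ is $H$ if $s(v)=i$, and $e$ otherwise.

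So an assignment $s$ selects one literal in each clause, and $\Sol(I)(s)$ is the intersection of their hyperplanes. This intersection contains a vector with $z_n=1$ if and only if the selected literals can be made true together. Consequently $\varphi$ is satisfiable if and only if $\Opt(I)\nleq\{z\mid z_n=0\}$. This proves the first assertion of the theorem.

\emph{An intermediate choice of $N$.} Assume $\mathrm{P}\neq\mathrm{NP}$. Following~\cite{Lad75}, take an effective enumeration $T_0,T_1,\dots$ of the polynomially clocked oracle transducers, and consider the following requirements.
\begin{itemize}
\item Requirement $2j$: the machine $T_j$ with a trivial oracle does not compute $F_N$.
\item Requirement $2j+1$: the machine $T_j$ with oracle $F_N$ does not decide 3-SAT.
\end{itemize}
With an oracle for $N$, one can compute $F_N$ by exhaustive search. So there is a single oracle machine $E$ which, on input $r$ and with oracle $N$, looks through all strings for one witnessing requirement $r$, and halts if and only if that requirement holds.

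Define $h\colon\mathbb{N}\to\mathbb{N}$ and $N=\{n\geq1\mid h(n)\text{ is even}\}$ together by recursion. Put $h(0)=0$. Put $h(n+1)=h(n)+1$ if $E$ halts on input $h(n)$ within $n$ steps, querying only numbers at most $n$, and put $h(n+1)=h(n)$ otherwise. The values $h(0),\dots,h(n)$ can be computed in time polynomial in $n$, so $\cat{Q}_N$ has a presentation as above.

Suppose that $h$ is eventually constant, with value $r$. Then requirement $r$ fails, since otherwise the halting computation of $E$ on $r$ would be detected for all large $n$. If $r$ is even, then $N$ is cofinite, so $F_N$ is NP-hard, while the failure of the requirement puts $F_N$ in P. If $r$ is odd, then $N$ is finite, so $F_N$ is in P, while the failure of the requirement makes $F_N$ NP-hard. Both cases contradict $\mathrm{P}\neq\mathrm{NP}$. Hence $h$ increases past every $r$, every requirement holds, and $F_N$ is neither in P nor NP-hard.
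\end{proof}

\end{document}
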